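# When averaging creates disagreement: sharp limits and universality of Friedkin–Johnsen polarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opinion dynamics based on averaging are commonly believed to reduce disagreement between neighbours, and the general Friedkin–Johnsen (FJ) model has been claimed to do so on every network. We show that this claim is false and determine what holds instead on strongly connected networks. First, we prove that a smooth, strictly convex, pairwise disagreement index that is non-increasing for all susceptibilities exists only if the influence matrix is reversible. Among connected simple graphs, local disagreement is always non-increasing exactly on the regular and the biregular bipartite ones, and variance exactly on the complete ones. Secondly, we find the optimal amplification factors. If susceptibilities are at most $\lambda<1$, local disagreement weighted by social power grows by a factor of at most $(2-\lambda)/(2-2\lambda)$. On undirected networks with degree ratio $\kappa$, the unweighted version grows by a factor of at most $(\kappa+1)^2/4\kappa$. Thirdly, we prove that any quadratic form can be encoded, up to scale and to arbitrary accuracy, as the increase of local disagreement or of variance. This holds on almost regular simple graphs, with any fixed rational common susceptibility in $(0,1)$. Consequently, the largest increase can be approximated within $O(\log n)$, while approximating it within $(\log n)^{1-\xi}$ is NP-hard under quasi-polynomial reductions for every $\xi>0$.

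## I. Introduction

Can people who only ever compromise with their contacts end up disagreeing with them more than before? The answer affects how polarization is explained. If it is negative, growing disagreement is evidence of a further mechanism, such as biased processing of information. If it is positive, the structure of the network may be enough.

The standard setting for this question is the Friedkin–Johnsen (FJ) model [1], in which each individual averages a fixed prejudice with the opinions of others. Biondi, Boldrini, Passarella and Conti [2] organized the polarization metrics used with this model into four classes: local, dispersion, absolute and total. They characterized the last two, which measure distance from neutrality. The first two measure how far people are from *each other*. For dispersion they obtained only sufficient conditions, and for the local class they stated that polarization never occurs [2, Theorem 2].

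This paper deals with these two classes. Our first contribution is to show that local polarization does occur, and to identify all strongly connected networks that are immune to it for every choice of susceptibilities. The same argument settles the corresponding question for dispersion and for a wide family of other indices.

Our second contribution is quantitative. Local polarization has two possible causes: unequal social power and unreciprocated influence. We compute the worst-case effect of each exactly (Table I). The second cause can act on networks where none of the global indices of [2] can increase.

Our third contribution is a universality theorem. With a common susceptibility, a regular undirected graph cannot polarize in either class. If degrees may differ by one percent, the model can reproduce an arbitrary quadratic objective. This determines, up to a factor $(\log n)^{o(1)}$ and under a standard complexity assumption, how well the largest increase can be approximated.

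**Table I.** Largest ratio of final to initial local disagreement on strongly connected networks.

| Social power | Influence flows | Largest ratio |
|---|---|---|
| equal | reciprocal | $1$ (known [3]) |
| equal | arbitrary, susceptibilities $\le\lambda$ | $(2-\lambda)/(2-2\lambda)$ |
| within a factor $\kappa$ | reciprocal | $(\kappa+1)^2/4\kappa$ |

### A. Background and motivation

Dandekar, Goel and Lee [3] proved that repeated averaging on an undirected graph, with or without stubborn nodes, cannot increase disagreement measured with the symmetric edge weights. They used this to argue that biased assimilation is needed to explain polarization. Their theorem is correct, and our Theorem 1 shows that its hypotheses are essentially necessary.

The extension in [2] allows directed graphs and uses the normalized influence weights. Its proof relies on the equilibrium being a Nash equilibrium. That property compares a node's final opinion with its prejudice while the *other* nodes keep their final opinions. The proof needs them to return to their prejudices as well.

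Bindel, Kleinberg and Oren [4] studied directed and Eulerian networks through generalized eigenvalues, but compared the equilibrium with the social optimum rather than with the initial state. Olshevsky and Tsitsiklis [5] ruled out common quadratic Lyapunov functions for consensus over changing graphs. In our setting the graph is fixed and the index need not be quadratic.

Adversarial choices of prejudices are considered in [6]–[8], and Tu, Neumann and Gionis [8] prove NP-hardness under a cardinality constraint. These works maximize the *final* value of an index, which is a positive semidefinite form. The *increase* defined in [2] can be indefinite. To our knowledge, its approximability was unknown for the two classes considered here.

## II. Modelling framework

### A. The generalized FJ model

There are $n\ge2$ nodes and a row-stochastic influence matrix $W=(w_{ij})$. **Throughout, $W$ is irreducible**, that is, the network is strongly connected. Node $i$ has a prejudice $s_i\in[-1,1]$ and a susceptibility $\lambda_i\in[0,1)$. With $\Lambda=\operatorname{diag}(\lambda_i)$, the generalized FJ model (gFJ) converges to the unique solution $z=Hs$ of $z=(I-\Lambda)s+\Lambda Wz$. Equivalently,

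$$s_i-z_i=\gamma_i(Kz)_i,\qquad K=I-W,\qquad \gamma_i=\frac{\lambda_i}{1-\lambda_i}.\tag{1}$$

For $\lambda\in(0,1)$ we likewise write $\gamma=\lambda/(1-\lambda)$.

The *social power* $\nu$ is the stationary distribution of $W$, and $\mu_{ij}=\nu_iw_{ij}$ is the *influence flow*. Two parameters measure unequal power and lack of reciprocity:

$$\kappa=\frac{\max_i\nu_i}{\min_i\nu_i},\qquad 
\rho=\max_{\mu_{ij}>0}\frac{|\mu_{ij}-\mu_{ji}|}{\mu_{ij}+\mu_{ji}}.$$

The network is *reversible* if $\rho=0$. An undirected social graph with weights $\hat w_{ij}$ and degrees $d_i=\sum_j\hat w_{ij}$ gives $w_{ij}=\hat w_{ij}/d_i$. This network is reversible, with $\kappa=d_{\max}/d_{\min}$. A *simple graph* is undirected, unweighted and loopless.

### B. Polarization metrics

**Definition 1.** For an opinion vector $x$ with mean $\bar x$, let

$$NDI(x)=\sum_{i,j}w_{ij}(x_i-x_j)^2,\qquad 
WDI(x)=\sum_{i,j}\mu_{ij}(x_i-x_j)^2,\qquad 
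P_1(x)=\sum_i(x_i-\bar x)^2.$$

For an index $\Phi$, the *shift* is $\Delta_\Phi(s)=\Phi(Hs)-\Phi(s)$, and $\Delta^*_\Phi$ is its maximum over $[-1,1]^n$. The model is *$\Phi$-polarizing* if $\Delta^*_\Phi>0$, and *$\Phi$-depolarizing* otherwise.

The indices $NDI$ and $P_1$ represent the local and dispersion classes of [2]. Recall that $nP_1(x)=\sum_{i<j}(x_i-x_j)^2$. The index $WDI$ weighs each node's disagreement by its social power. On undirected graphs it is proportional to the index of [3].

With a common susceptibility, polarization has an exact threshold.

**Lemma 1 (Susceptibility threshold).** *Let $\Phi(x)=x^TMx$ be $NDI$ or $P_1$, with $M$ symmetric, and put $F(x)=x^TMKx$. If $\Lambda=\lambda I$ with $\lambda\in(0,1)$, then*

$$\Delta_\Phi(s)=-2\gamma F(z)-\gamma^2\Phi(Kz).\tag{2}$$

*Hence gFJ is $\Phi$-polarizing if and only if $\gamma<\max_x\{-2F(x)/\Phi(Kx)\}$, where $x$ ranges over nonconstant vectors.*

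*Proof.* Expanding $\Phi(s)=\Phi(z+\gamma Kz)$ gives (2). If $\Phi(Kx)=0$, then $Kx$ is constant. It is zero because $\nu^TK=0$, so $x$ is constant. The quotient is thus well defined. It is invariant under scaling and adding constants, so it attains its maximum. Finally, every vector has a nonzero multiple of the form $Hs$ with $s\in[-1,1]^n$. ∎

## III. gFJ can polarize unless the network is exceptional

Take the path on four nodes, with $s=(0,\frac25,1,1)$ and only the second node susceptible. If that node holds opinion $t$, then $NDI=\frac32t^2+(1-t)^2$, which is smallest at $t=\frac25$. The dynamics move the node towards $\frac12$, so $NDI$ increases. This contradicts [2, Theorem 2].

One might hope to restore the statement by choosing a better index. We now determine when this is possible.

**Definition 2.** A *pairwise index* is a function $\Phi(x)=\sum_{\{i,j\}\in\mathcal P}\phi_{ij}(x_i-x_j)$, where $\mathcal P$ is a nonempty set of pairs of distinct nodes. Each $\phi_{ij}=\phi_{ji}$ is even, continuously differentiable and strictly convex, with $\phi_{ij}(0)=0$.

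**Theorem 1 (gFJ: which indices never increase).** *There is a pairwise index $\Phi$ for which gFJ is depolarizing for all susceptibilities in $(0,1)$ if and only if $W$ is reversible. For any such $\Phi$:*

*(i) $\mathcal P$ is the set of edges of the network, loops excluded;*

*(ii) if all $\phi_{ij}$ are quadratic, or some node has at least three other neighbours, then $\Phi$ is a constant multiple of $WDI$ near consensus.*

*Proof.* If $W$ is reversible, $WDI$ is such an index. This is the result of [3], and also the case $\rho=0$ of Theorem 2 below.

Conversely, let $\Phi$ be such an index. The functions $\psi_{ij}=\phi'_{ij}$ are odd, continuous and strictly increasing. Fix a node $i$, and put

$$N_i=\{j\ne i:w_{ij}>0\},\qquad \mathcal P_i=\{j:\{i,j\}\in\mathcal P\}.$$

By continuity we may set $\lambda_j=0$ for $j\ne i$ and let $\lambda_i\to1$. Then $z_j=s_j$ for $j\ne i$, while $z_i\to\sum_{j\ne i}w_{ij}s_j/(1-w_{ii})$ whatever $s_i$ is. This limit must therefore minimize $\Phi$ in the $i$-th coordinate. When the limit is zero, the first-order condition gives

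$$\sum_{j\in N_i}w_{ij}s_j=0\quad\Longrightarrow\quad\sum_{j\in\mathcal P_i}\psi_{ij}(s_j)=0.\tag{3}$$

A vector supported on one $j\in\mathcal P_i\setminus N_i$ would violate (3), so $\mathcal P_i\subseteq N_i$. If $k\in\mathcal P_i$ and $j\in N_i\setminus\mathcal P_i$, a suitable vector supported on $\{j,k\}$ would also violate it. Hence $\mathcal P_i=N_i$ whenever $\mathcal P_i\ne\emptyset$, and in that case every $j\in N_i$ has $\mathcal P_j\neq\emptyset$. Irreducibility gives $\mathcal P_i=N_i$ for all $i$, which proves (i).

Let $y>0$ be small and let $j,k\in N_i$ be distinct. Apply (3) with $s_j=\psi_{ij}^{-1}(y)$, $s_k=-w_{ij}s_j/w_{ik}$ and all other entries zero. This gives

$$w_{ij}\psi_{ij}^{-1}(y)=w_{ik}\psi_{ik}^{-1}(y).$$

Thus $\theta_i(y)=w_{ij}\psi_{ij}^{-1}(y)>0$ does not depend on $j\in N_i$. Since $\psi_{ij}=\psi_{ji}$, we get $w_{ij}/\theta_i(y)=w_{ji}/\theta_j(y)$. These are the detailed balance equations, so $W$ is reversible and $\nu_i\theta_i(y)$ is independent of $i$.

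It follows that $\psi_{ij}(t)=\psi(\mu_{ij}t)$ near zero, for a single odd continuous function $\psi$. In the quadratic case $\psi$ is linear. If $i$ has three neighbours, assign them the values $a/\mu_{ij}$, $b/\mu_{ik}$ and $-(a+b)/\mu_{il}$ in (3). Then $\psi(a+b)=\psi(a)+\psi(b)$ for small $a,b$, so $\psi$ is linear near zero. Integrating gives (ii). ∎

The last step is the functional equation by which Gauss linked the arithmetic mean to squared error.

**Corollary 1 (Networks that never polarize).**

*(i) gFJ is $NDI$-depolarizing for all susceptibilities if and only if $W$ is reversible and $1/\nu_i+1/\nu_j$ is the same on all edges with $i\neq j$. For a connected simple graph, this means that the graph is regular, or bipartite with constant degree on each side.*

*(ii) gFJ is $P_1$-depolarizing for all susceptibilities if and only if each node gives equal weight to all the other nodes. For a simple graph, this means that the graph is complete.*

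*Proof.* By Theorem 1, the network must be reversible and the coefficients of the index must be proportional to $\mu_{ij}$, and this also suffices.

For $NDI$ the coefficients are $\mu_{ij}(1/\nu_i+1/\nu_j)$. If the sum in brackets is constant, then $\nu$ alternates between two values along every walk. Either these are equal or they define a bipartition.

For $P_1$ all pairs have the same coefficient, so $w_{ij}$ must be independent of $j\ne i$. Conversely, if $w_{ij}=a_i$ for all $j\ne i$, then $\nu_i\propto1/a_i$ and all these flows are equal. ∎

## IV. The amplification of local disagreement has sharp limits

### A. The effect of unreciprocated influence

On a non-reversible network, every pairwise index can increase. The next theorem shows that $WDI$ still obeys a bound that is independent of the size and topology of the network.

**Theorem 2 (gFJ: optimal bound on directed networks).** *If $\lambda_i\le\lambda<1$ for all $i$, then every prejudice vector satisfies*

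$$WDI(z)\le\Big(1+\gamma\min\{\tfrac12,\rho^2\}\Big)WDI(s).\tag{4}$$

*For every $\lambda\in(0,1)$, the factor $1+\gamma/2=(2-\lambda)/(2-2\lambda)$ is the best possible over all networks. It is approached with $\Lambda=\lambda I$ and doubly stochastic matrices $W$ of out-degree two.*

*Proof.* Draw a pair $(i,j)$ with probability $\mu_{ij}$, so that both $i$ and $j$ have distribution $\nu$. Write $\nabla x=x_i-x_j$, which gives $WDI(x)=\mathbb E(\nabla x)^2$. Put $u=s-z$ and $a^2=\mathbb Eu_i^2=\mathbb Eu_j^2$, with $a\ge0$. By (1),

$$\mathbb E[u_i\nabla z]=\sum_i\nu_iu_i(Kz)_i\ge a^2/\gamma.\tag{5}$$

Since $\mathbb E[(u_i+u_j)\nabla u]=\mathbb E[u_i^2-u_j^2]=0$, we also have

$$\mathbb E[(u_i+u_j)\nabla z]=\mathbb E[(u_i+u_j)\nabla s].\tag{6}$$

Using (6) and then (5),

$$\begin{aligned}
WDI(z)-WDI(s)&=-\mathbb E[(u_i-u_j)(\nabla s+\nabla z)]\\
&=2\,\mathbb E[u_j\nabla s]-2\,\mathbb E[u_i\nabla z]\\
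&\le\mathbb E\big[2u_j\nabla s-\tfrac2\gamma u_j^2\big]\le\tfrac\gamma2\,WDI(s).
\end{aligned}$$

For the second bound, observe that $X=(u_i+u_j)\nabla s$ is antisymmetric in $(i,j)$. Therefore

$$\mathbb EX=\tfrac12\sum_{i,j}(\mu_{ij}-\mu_{ji})X\le\rho\,\mathbb E|X|\le2\rho a\sqrt{WDI(s)}.$$

By (5) and (6),

$$\mathbb E[\nabla u\nabla z]=2\,\mathbb E[u_i\nabla z]-\mathbb EX\ge\frac{2a^2}{\gamma}-2\rho a\sqrt{WDI(s)}\ge-\frac{\gamma\rho^2}{2}WDI(s).\tag{7}$$

Substituting this into $WDI(z)=WDI(s)-2\,\mathbb E[\nabla u\nabla z]-WDI(u)$ completes the proof of (4).

For optimality we use a persistent random walk of the kind studied in [9]. The nodes are the pairs $(j,\sigma)\in\mathbb Z_{2N}\times\{\pm1\}$. With $t=1/(4+2\gamma)$, node $(j,\sigma)$ gives weight $1-t$ to $(j+\sigma,\sigma)$ and weight $t$ to $(j-\sigma,-\sigma)$. This matrix is irreducible and doubly stochastic.

First replace $\mathbb Z_{2N}$ by $\mathbb Z$. The function $z(j,\sigma)=j+\gamma\sigma/2$ has $Kz=-\sigma/2$, so it solves (1) with $s(j,\sigma)=j$. On every edge $|\nabla s|=1$, whereas $|\nabla z|$ equals $1$ on the first type of edge and $1+\gamma$ on the second. The mean square of $\nabla z$ is

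$$1-t+t(1+\gamma)^2=1+\gamma/2.$$

On $\mathbb Z_{2N}$, take $s(j,\sigma)=\operatorname{dist}(j,0)/N$, so that $WDI(s)=N^{-2}$. In both settings $z=(1-\lambda)\sum_{r\ge0}\lambda^rW^rs$, and $r$ steps change $j$ by at most $r$. At nodes farther than $\sqrt N$ from $j=0$ and $j=N$, the vector $Nz$ therefore differs from the corresponding linear solution by at most $2\sum_{r>\sqrt N}r\lambda^r=o(1)$. These nodes form a fraction $1-o(1)$ of the network, so $WDI(z)\ge(1+\gamma/2-o(1))N^{-2}$. ∎

In the extremal networks power is equal, so $NDI=n\cdot WDI$. Their matrix $H$ is doubly stochastic, so it preserves the mean and increases neither $\|x\|_1$ nor $\|x\|_2$. None of the global indices of [2] can increase, and yet at $\lambda=0.8$ local disagreement can almost triple. The model can thus be locally polarizing and globally depolarizing.

### B. The effect of unequal power

**Theorem 3 (gFJ: optimal bound on undirected networks).** *If $W$ is reversible, then for all susceptibilities and prejudices*

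$$NDI(z)\le\frac{(\kappa+1)^2}{4\kappa}\,NDI(s).$$

*For every $\kappa\ge1$, the constant is the best possible over weighted undirected graphs with loops.*

*Proof.* Work modulo constant vectors, with the inner product $\langle x,y\rangle=\mathbb E[\nabla x\nabla y]$, and assume $z\ne0$. We have $NDI(x)=\langle Tx,x\rangle$ for a self-adjoint $T$ with spectrum in $[1/\max\nu_i,1/\min\nu_i]$. Kantorovich's inequality [10] states that, for such a $T$,

$$\langle Tz,z\rangle\langle T^{-1}z,z\rangle\le\frac{(\kappa+1)^2}{4\kappa}\langle z,z\rangle^2.$$

Inequality (7) with $\rho=0$ gives $\langle z,z\rangle\le\langle z,s\rangle$. By Cauchy–Schwarz, $\langle z,z\rangle^2\le\langle T^{-1}z,z\rangle\langle Ts,s\rangle$. Combining this with the displayed inequality proves the bound.

For optimality, take a path on four nodes with edge weights $\varepsilon^2,\varepsilon,\varepsilon^2$, and add loops so that the degrees are $\kappa,\kappa,1,1$. The vector $s=(1,\frac1{\kappa+1},\frac1{\kappa+1},0)$ has $NDI(s)=2\varepsilon^2/(\kappa+1)$. As $\Lambda\to\operatorname{diag}(0,1,1,0)$, the difference of $z$ across each outer edge tends to $1/(2+\varepsilon)$. In the limit $NDI(z)\ge2\varepsilon^2(1+1/\kappa)/(2+\varepsilon)^2$. Letting $\varepsilon\to0$ gives the claimed ratio. ∎

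On simple graphs $\kappa<n$, so the amplification is $O(n)$. This order is attained with any fixed common susceptibility $\lambda\in(0,1)$.

To see this, join a hub to a clique of $r$ nodes and to $r$ leaves. Give the clique prejudice $1$ and everyone else $0$, so that $NDI(s)=3/2$. The hub ends with an opinion $z_h\ge\lambda(1-\lambda)/2$, and each leaf ends with $\lambda z_h$. Hence

$$NDI(z)\ge r\lambda^2(1-\lambda)^4/4.$$

By compromising with the clique, the hub moves away from many followers who initially agreed with it. Disagreement per node rises from $O(1/n)$ to a positive constant.

## V. gFJ is universal on almost regular graphs

On a regular graph with a common susceptibility, $\Delta^*_{NDI}=0$ by Theorem 3, and $\Delta^*_{P_1}=0$ because $H$ is doubly stochastic. An arbitrarily small relative difference in degrees is enough to encode any quadratic form.

**Theorem 4 (gFJ: universality of the shift).** *Fix a rational $\lambda\in(0,1)$, a number $\eta>0$, and $\Phi\in\{NDI,P_1\}$. Let $Q$ be a symmetric integer $N\times N$ matrix with $N\ge2$, let $R=4+\max_i\sum_j|Q_{ij}|$, and let $\delta\in(0,1)$. In time polynomial in $N$, $R$ and $1/\delta$, one can construct*

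- *a connected simple graph on $n$ nodes with $d_{\max}/d_{\min}\le1+\eta$,*
- *a scale $c>0$, and*
- *linear maps $\mathrm{Enc}:[-1,1]^N\to[-1,1]^n$ and $\mathrm{Dec}:[-1,1]^n\to[-1,1]^N$ with $\mathrm{Dec}\circ\mathrm{Enc}=\mathrm{id}$,*

*such that the following hold for $\Lambda=\lambda I$:*

*(i) $\Delta_\Phi(\mathrm{Enc}\,x)\ge c\,(x^TQx-\delta\|x\|^2)$ for every $x$;*

*(ii) $\Delta_\Phi(s)\le c\,(x^TQx+\delta\|x\|^2)$ for every $s$, where $x=\mathrm{Dec}\,s$.*

*For $\Phi=NDI$, the quantities $c$, $n/N$ and $d_{\max}$ depend only on $\lambda,\eta,R,\delta$.*

The proof is in the Appendix. The network consists of weakly linked communities with two different degrees. We tune it so that polarizing and depolarizing effects cancel on an $N$-dimensional space of prejudices, while no other direction gives a gain. A small change in the links then imposes $Q$ on that space. Each variable is represented twice, with opposite signs, which allows purely attractive links to encode coefficients of either sign.

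To draw the algorithmic consequences we use three published results.

- **(A)** For any symmetric $n\times n$ matrix $Q$, the semidefinite program $\max\{\operatorname{tr}(QX):X\succeq0,\ X_{ii}\le1\}$ approximates $\max_{x\in[-1,1]^n}x^TQx$ within a factor $O(\log n)$ [11].
- **(B)** For $Q$ with zero diagonal, approximating $\max_{x\in\{\pm1\}^N}x^TQx$ within $(\log N)^{1-o(1)}$ is NP-hard under quasi-polynomial reductions [12, Theorem 1.4].
- **(C)** Approximating the maximum cut of a cubic graph within some constant factor greater than one is NP-hard [13].

**Corollary 2 (Approximability of the largest shift).** *Let $\Phi\in\{NDI,P_1\}$.*

*(i) For rational $W$ and $\Lambda$, the value $\Delta^*_\Phi$ can be approximated within $O(\log n)$ in polynomial time.*

*Now fix a rational common susceptibility $\lambda\in(0,1)$ and $\eta>0$, and consider only connected simple graphs with $d_{\max}/d_{\min}\le1+\eta$.*

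*(ii) For every $\xi\in(0,1)$, approximating $\Delta^*_\Phi$ within $(\log n)^{1-\xi}$ is NP-hard under quasi-polynomial reductions.*

*(iii) There are constants $d$ and $\xi_0>0$ such that estimating $\Delta^*_{NDI}/n$ with additive error $\xi_0$ is NP-hard, even when $d_{\max}\le d$.*

*Proof.* The shift is the quadratic form of the rational matrix $H^TMH-M$, so (i) follows from (A). For the other parts, put $\operatorname{opt}(Q)=\max_{x\in[-1,1]^N}x^TQx$. Theorem 4 gives

$$|\Delta^*_\Phi/c-\operatorname{opt}(Q)|\le\delta N.\tag{8}$$

For (ii), let $Q\neq0$ be symmetric with zero diagonal. Its form is affine in each coordinate, so $\operatorname{opt}(Q)$ is attained on $\{\pm1\}^N$. Vectors with two nonzero entries show that $\operatorname{opt}(Q)\ge2\max|Q_{ij}|$. Scale $Q$ so that $\max|Q_{ij}|=N^3$ and round it to integers, which changes the optimum by at most $N^2$. With $\delta=1/2$, the relative error in (8) is $o(1)$, and $\log n=\Theta(\log N)$. The claim follows from (B).

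For (iii), let $Q$ be the Laplacian of a cubic graph, so that $R=10$. By convexity, $\operatorname{opt}(Q)$ is four times the maximum cut, and hence at least $3N$. Choose $\delta$ to be a small constant. Then $c$, $n/N$ and $d_{\max}$ are constants. By (8), an estimate of $\Delta^*_{NDI}$ with error $\xi_0n$ determines $\operatorname{opt}(Q)$ with error $\delta N+\xi_0n/c$. For small enough $\delta$ and $\xi_0$, this solves the problem in (C). ∎

## VI. Conclusions

Averaging is guaranteed not to increase disagreement only in a narrow setting. Among strongly connected networks and the pairwise indices of Definition 2, the guarantee requires reciprocal influence flows and, essentially, the index $WDI$. Outside that setting disagreement can grow, and Theorems 2 and 3 give its optimal limits. An observed rise in local disagreement therefore does not by itself rule out the FJ model, although a rise beyond those limits does.

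With a common susceptibility, deciding whether a network can be polarized is an eigenvalue problem. Determining by how much is as hard to approximate as general quadratic programming over the cube. The instances behind the logarithmic hardness have a small shift per node, and we have proved hardness at a constant scale per node only for $NDI$. We leave the corresponding question for $P_1$ open.

## Appendix: Proof of Theorem 4

The construction uses two standard devices, equitable partitions [14] and signed double covers [15].

Fix an integer $\beta\ge\max\{2,1/\eta\}$ and put $\alpha=\beta+1$. All implicit constants depend only on $\lambda$ and $\beta$. Let $\varepsilon=1/\ell$, where $\ell=\lceil C_1R/\delta\rceil$ for a large constant $C_1$. When $\Phi=P_1$, increase $\ell$ to $N$ if it is smaller.

Let $\Omega=\{1,\dots,N\}\times\{\pm1\}$. A vector on $\Omega$ is *even* or *odd* according to its parity under the swap $(i,\sigma)\mapsto(i,-\sigma)$. For $x\in\mathbb R^N$, let $\tilde x$ be the odd vector $\tilde x_{i,\sigma}=\sigma x_i$.

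### A. The network

The network is built from a rational $k\in[1,16\beta(\alpha+\beta)]$ and two weighted Laplacians $G_A,G_B$ on $\Omega$, which are specified in Parts C and D. Both Laplacians are rational, commute with the swap, and have diagonal entries at most $1$.

Choose $\tau>0$ so that $\tau$, $\tau/k$, and all entries of $\tau G_A$ and $\tau G_B/k$ are even integers. Let $m$ be the least multiple of $2\alpha\beta$ such that $km$ is an integer and $m\ge C_2\tau\ell^2$, for a large constant $C_2$.

For each $u\in\Omega$, create a block $A_u$ of $m$ nodes and a block $B_u$ of $km$ nodes. Add simple biregular bipartite graphs:

- between $A_u$ and $A_v$ for $u\ne v$, of degree $-\tau(G_A)_{uv}$;
- between $B_u$ and $B_v$ for $u\ne v$, of degree $-\tau(G_B)_{uv}/k$;
- between $A_u$ and $B_u$, of degree $\tau$ in $A_u$ and $\tau/k$ in $B_u$.

Such graphs are obtained by assigning the edges of one side to the nodes of the other in cyclic order. Each node now has an even number of neighbours, at most $2\tau$, and this number is constant on its block.

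Inside each block, add a circulant graph with generators $\pm1,\dots,\pm r$. Choose $r$ so that the total degree is $m/\alpha$ in the $A$-blocks and $m/\beta$ in the $B$-blocks. The degree ratio is then $\alpha/\beta\le1+\eta$, and $n=2N(1+k)m$.

Let $D$ and $L$ be the degree matrix and the Laplacian of this graph, so that $K=D^{-1}L$. The matrix $M$ of Lemma 1 is $I-\mathbf 1\mathbf 1^T/n$ for $P_1$. For $NDI$, it is the Laplacian with edge weights $1/d_i+1/d_j$.

Write a block-constant vector as $(p,q)$, with value $p_u$ on $A_u$ and $q_u$ on $B_u$. Its squared norm is $m(\|p\|^2+k\|q\|^2)$. Setting $f=G_Ap$, $g=G_Bq$ and $h=p-q$, we have

$$K(p,q)=\frac\tau m\Big(\alpha(f+h),\ \frac\beta k(g-h)\Big),\tag{9}$$

$$M_{NDI}(p,q)=\frac\tau m\Big(2\alpha f+(\alpha+\beta)h,\ \frac{2\beta g-(\alpha+\beta)h}{k}\Big).\tag{10}$$

Decompose $\mathbb R^n$ orthogonally as $Z\oplus V_+\oplus V_-$. Here $Z$ consists of the vectors with zero sum on each block, and $V_+$ and $V_-$ consist of the even and the odd block-constant vectors. The symmetric matrices $D$, $L$ and $M$ preserve $V_+$ and $V_-$, and hence also $Z$. The same is then true of $K$ and $H$.

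Consequently, $\Delta_\Phi(s)$ is the sum of the shifts of the three components of $s$. By (2), any of these subspaces on which $F\ge0$ contributes a nonpositive shift.

### B. Variation inside blocks never helps

Let $L_{\rm in}$ be the Laplacian of the circulant edges and put $S=D^{-1}L_{\rm in}$. This matrix is symmetric, with $\|S\|\le2$. We claim that its eigenvalues on $Z$ are bounded below by a positive constant.

Consider a block of size $b$ and put $t=2r+1$, so that $t/b$ is bounded below by a positive constant. The nontrivial eigenvalues of its circulant Laplacian are

$$t-\frac{\sin t\vartheta}{\sin\vartheta},\qquad \vartheta=\frac{\pi j}{b},\quad 1\le j\le b/2.$$

If $t\vartheta\ge\pi$, the fraction is at most $\pi/(2\vartheta)\le t/2$. Otherwise $\pi t/b\le t\vartheta<\pi$, and the fraction equals $t\,(1+O(t^{-2}))\sin(t\vartheta)/(t\vartheta)$. For large $m$ this is at most $t$ times a constant smaller than one. Since both $t$ and the degrees are of order $m$, the claim follows.

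Each node has at most $2\tau$ neighbours outside its block. Therefore, in operator norm,

$$K=S+O(\tau/m),\qquad M_{NDI}=2S+O(\tau/m).$$

For $v\in Z$, the value $F(v)$ is thus $v^TSv$ for $P_1$ and $2\|Sv\|^2$ for $NDI$, up to an error $O(\tau/m)\|v\|^2$. Hence $F\ge0$ on $Z$ when $C_2$ is large.

In Parts C and D we show, for each index, that $F\ge0$ on $V_+$ as well. We also find $\theta\in(0,1)$, $\omega\ge1$ and $c_0>0$ with the following property: if $v\in V_-$ is written as $v=(\theta\tilde x+\tilde y,\tilde x)$, then

$$-\frac{F(v)}{c_0}=\frac\varepsilon R\,x^TQx-\omega\|y\|^2+O\big(\varepsilon\|y\|^2+\varepsilon\|x\|\|y\|+\varepsilon^2\|x\|^2\big).\tag{11}$$

### C. The case of $P_1$

Define $\tilde Q_{(i,\sigma),(j,\sigma')}=\sigma\sigma'Q_{ij}/2$. This matrix annihilates even vectors and satisfies $\tilde x^T\tilde Q\tilde x=2x^TQx$. Take

$$k=1,\qquad G_A=0,\qquad G_B=\frac1{4\alpha\beta}\Big(I-\frac{\mathbf 1\mathbf 1^T}{2N}-\frac\varepsilon R\tilde Q\Big).$$

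The rows of $G_B$ sum to zero, and its off-diagonal entries are negative because $\varepsilon\le1/N$. It is therefore the Laplacian of a connected graph, and the network is connected. We can take $\tau=O(N\ell R)$.

The block-constant vectors split into two orthogonal subspaces, both invariant under $K$ and $M$.

On the first, $p$ and $q$ are constant. There $M(p,q)=(h/2,-h/2)$, and (9) gives $F=\tau(\alpha+\beta)\|h\|^2/2\ge0$.

On the second, $p$ and $q$ both sum to zero, and $M$ acts as the identity. Put $\theta=(\alpha+\beta)/(2\alpha)$. Completing the square and using $\alpha-\beta=1$,

$$\begin{aligned}
F/\tau&=\langle\alpha p-\beta q,\,p-q\rangle+\beta\,q^TG_Bq\\
&=\alpha\|p-\theta q\|^2-\frac{\|q\|^2}{4\alpha}+\beta\,q^TG_Bq\\
&=\alpha\|p-\theta q\|^2-\frac{\varepsilon}{4\alpha R}\,q^T\tilde Qq.
\end{aligned}$$

This is nonnegative on even vectors, so $F\ge0$ on $V_+$. On odd vectors it gives (11) with no error term, where $c_0=\tau/(2\alpha)$ and $\omega=4\alpha^2$.

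### D. The case of $NDI$

Take $k=8\beta(\alpha+\beta)/(1-\varepsilon)$. Let $G_A$ be the Laplacian of the matching that joins $(i,+)$ to $(i,-)$ with weight $(3\alpha+\beta)/(8\alpha)$. It annihilates even vectors and multiplies odd vectors by $(3\alpha+\beta)/(4\alpha)$.

Let $e_{ij}=1$ if $|i-j|=1$, and $e_{ij}=0$ otherwise. Let $G$ be the Laplacian on $\Omega$ with the following weights:

- $\max(Q_{ij},0)+e_{ij}$ between $(i,\sigma)$ and $(j,\sigma)$, for $i\ne j$;
- $\max(-Q_{ij},0)+e_{ij}$ between $(i,\sigma)$ and $(j,-\sigma)$, for $i\ne j$;
- $\frac12\big(R-Q_{ii}-\sum_{j\ne i}(|Q_{ij}|+2e_{ij})\big)$ between $(i,+)$ and $(i,-)$.

The last weight is nonnegative by the choice of $R$, and the terms $e_{ij}$ make the graph connected. The diagonal entries of $G$ are at most $2R$, and $G\tilde x$ is the odd vector associated with $(RI-Q)x$. Set

$$G_B=\frac{\varepsilon(\alpha+\beta)}{2(\alpha+3\beta)R}\,G.$$

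The entries of $G$ are half-integers, so we can take $\tau$ to be a fixed multiple of $\ell^2R$.

By (9) and (10),

$$\frac m{\tau^2}F=\alpha\langle f+h,\,2\alpha f+(\alpha+\beta)h\rangle+\frac\beta k\langle g-h,\,2\beta g-(\alpha+\beta)h\rangle.\tag{12}$$

Since $\alpha-\beta=1$, the two terms on the right equal, respectively,

$$\frac{\|4\alpha f+(3\alpha+\beta)h\|^2-\|h\|^2}{8}\qquad\text{and}\qquad\frac{\|4\beta g-(\alpha+3\beta)h\|^2-\|h\|^2}{8k}.$$

On $V_+$ we have $f=0$, so their sum is at least $((3\alpha+\beta)^2-2)\|h\|^2/8\ge0$.

For $V_-$, expand the second term of (12) and substitute the value of $k$:

$$-\frac{8m}{\tau^2}F=-\|4\alpha f+(3\alpha+\beta)h\|^2+\varepsilon\|h\|^2+\frac{1-\varepsilon}{\alpha+\beta}\Big((\alpha+3\beta)\langle g,h\rangle-2\beta\|g\|^2\Big).$$

Take $\theta=1/2$. Then

$$h=\tilde y-\tilde x/2,\qquad 4\alpha f+(3\alpha+\beta)h=2(3\alpha+\beta)\tilde y,\qquad \|g\|=O(\varepsilon\|x\|).$$

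Using $\langle\tilde x,\tilde y\rangle=2\langle x,y\rangle$, we obtain

$$-\frac{4m}{\tau^2}F=-4(3\alpha+\beta)^2\|y\|^2+\varepsilon\Big\|y-\frac x2\Big\|^2+\frac{\varepsilon(1-\varepsilon)}2\Big\langle x-\frac{Qx}R,\ y-\frac x2\Big\rangle+O(\varepsilon^2\|x\|^2).$$

The two terms $\pm\varepsilon\|x\|^2/4$ cancel. Since $\|Q\|\le R$, what remains is (11), with $c_0=\tau^2/(16m)$ and $\omega=16(3\alpha+\beta)^2$.

### E. Encoding and decoding

On $V_-$, equation (9) gives $\|K\|=O(\tau/m)$, so

$$H=(I+\gamma K)^{-1}=I-\gamma K+O(\tau^2/m^2).$$

For both indices, the norm of $M$ on $V_-$ is $O(c_0/\tau)$. Moreover $\|v\|^2=O(m)(\|x\|^2+\|y\|^2)$. Therefore

$$\Delta_\Phi(v)=-2\gamma F(v)+O(c_0\tau/m)\big(\|x\|^2+\|y\|^2\big).$$

Since $\tau/m\le\varepsilon^2$, the quantity $\Delta_\Phi(v)/(2\gamma c_0)$ also has the expansion (11).

For small $\varepsilon$, the term $-\omega\|y\|^2$ absorbs the errors involving $y$, at the cost of a further $O(\varepsilon^2\|x\|^2)$. Put $c=2\gamma c_0\varepsilon/R$. Then

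$$\Delta_\Phi(v)\le c\,\big(x^TQx+O(\varepsilon R)\|x\|^2\big)\quad\text{for all }y,$$

$$\Delta_\Phi(v)\ge c\,\big(x^TQx-O(\varepsilon R)\|x\|^2\big)\quad\text{for }y=0.$$

When $C_1$ is large, both error coefficients are at most $\delta$.

Define $\mathrm{Enc}\,x=(\theta\tilde x,\tilde x)$. Let $(\mathrm{Dec}\,s)_i$ be half the difference between the means of $s$ on $B_{i,+}$ and on $B_{i,-}$. Both maps send the cube into the cube, and $\mathrm{Dec}\circ\mathrm{Enc}=\mathrm{id}$.

The lower bound above is statement (i). For an arbitrary $s$, the component in $V_-$ has $x=\mathrm{Dec}\,s$, and the components in $Z$ and $V_+$ contribute nonpositive shifts. The upper bound therefore gives statement (ii).

Finally, $\ell$, $\tau$ and $m$ are polynomial in $N$, $R$ and $1/\delta$. For $NDI$, the parameters $\ell$, $k$, $\tau$ and $m$ depend only on $\lambda,\eta,R,\delta$, and hence so do $c$, $n/N$ and $d_{\max}$. ∎

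## References

[1] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, 1990.

[2] E. Biondi, C. Boldrini, A. Passarella, and M. Conti, "Dynamics of opinion polarization," arXiv:2206.06134.

[3] P. Dandekar, A. Goel, and D. T. Lee, "Biased assimilation, homophily, and the dynamics of polarization," *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013.

[4] D. Bindel, J. Kleinberg, and S. Oren, "How bad is forming your own opinion?" *Games Econ. Behav.*, vol. 92, 2015.

[5] A. Olshevsky and J. N. Tsitsiklis, "On the nonexistence of quadratic Lyapunov functions for consensus algorithms," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[6] M. F. Chen and M. Z. Rácz, "Network disruption: maximizing disagreement and polarization in social networks," arXiv:2003.08377.

[7] J. Gaitonde, J. Kleinberg, and É. Tardos, "Adversarial perturbations of opinion dynamics in networks," arXiv:2003.07010.

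[8] S. Tu, S. Neumann, and A. Gionis, "Adversaries with limited information in the Friedkin–Johnsen model," arXiv:2306.10313.

[9] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, 2000.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[11] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Math. Program.*, vol. 86, 1999.

[12] D. Minzer and K. Z. Zheng, "Near optimal alphabet-soundness tradeoff PCPs," arXiv:2404.07441.

[13] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theor. Comput. Sci.*, vol. 237, 2000.

[14] C. Godsil and G. Royle, *Algebraic Graph Theory*. Springer, 2001.

[15] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, vol. 26, 2006.
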